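# Minimum Transversals in Posi-modular Systems with an Almost Linear Number of Feasibility Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let f be a posi-modular function and r a modulotone function on a set V of n elements, with f(∅) ≥ r(∅). The transversal problem asks for a smallest R ⊆ V such that f(X) ≥ r(X) for all X ⊆ V − R. A general method of van den Heuvel and Johnson solves it with O(n³) feasibility checks. Ishii and Makino showed that n checks suffice when r is monotone with respect to a known permutation of V.

We show that almost the same bound holds without a permutation. We give a randomized algorithm that always returns an optimal solution and a certificate of optimality, and whose expected number of feasibility checks is n^{1+o(1)}. The exponent is best possible, since n checks are necessary. The algorithm has no access to f and r other than feasibility checks. It applies to every tree hypergraph, without knowledge of the underlying tree.

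## 1. Introduction

Let V be a set of n elements, f : 2^V → ℝ a posi-modular function, and r : 2^V → ℝ a modulotone function with f(∅) ≥ r(∅). We study the following problem:

  Minimize |R|
  subject to f(X) ≥ r(X) for all X ⊆ V − R,  (1)
      R ⊆ V.

Sakashita, Makino, Nagamochi and Fujishige [7] proposed it as a common form of the source location and external network problems in undirected graphs and hypergraphs. A set X is *deficient* if f(X) < r(X). They proved that the minimal deficient sets form a tree hypergraph, that is, they are subtrees of one tree on V, called a basic tree.

A *feasibility check* decides whether a given R is feasible. If a basic tree is known, scanning it from the leaves solves Problem (1) with n checks. The algorithm of [7] follows this route. It computes the tree in polynomial time by assuming that f is also submodular.

Ishii and Makino [5] explained the greedy source location algorithm of Tamura et al. [8] in these terms. They showed that if r is π-monotone for a permutation π of V, then π is a leaves-first order of some basic tree. Hence n checks suffice and the tree need not be computed. When neither a tree nor such a permutation is available, the best published bound we know is O(n³) checks, due to van den Heuvel and Johnson [4].

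How much, then, is knowledge of the permutation worth? We prove that it saves at most a subpolynomial factor in the number of checks.

**Theorem 1.1** Let ℋ be a tree hypergraph on n vertices with nonempty hyperedges, given only by an oracle that decides whether a set is a transversal. There is a randomized algorithm that always returns a minimum transversal R together with |R| disjoint hyperedges. In expectation it makes

  n · 2^{O(√(log n · log log n))} = n^{1+o(1)}

oracle calls and uses n^{2+o(1)} further time.

**Corollary 1.2** For every posi-modular f and modulotone r with f(∅) ≥ r(∅), Problem (1) can be solved with n^{1+o(1)} feasibility checks in expectation. Every always-correct algorithm that uses only feasibility checks needs at least n of them in expectation on some instance.

For the lower bound, take f = 0, and let r(X) be 1 if X meets a hidden set A and 0 otherwise. The unique optimum is A. There are 2^n choices of A, and a check reveals one bit.

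Theorem 1.1 also applies to source location in digraphs with uniform in- and out-requirements [1, 4], whose feasible sets are the transversals of a tree hypergraph [4].

The proof has three ingredients.

1. *Propagation.* From a maximum packing of hyperedges, we find all vertices that lie in some minimum transversal with O(n log³ n) checks. The deletion rule is the classical arc consistency rule [6], whose power on tree-structured and tree convex constraints is well known [3, 9]. What is new is a schedule in which one check tests many vertices, and whose delays add up to O(n) along every path of the unknown tree.
2. *Merging.* We solve small subtrees recursively and merge those whose solutions interfere. As in Borůvka's spanning tree algorithm, the number of unfinished small subtrees halves in every round.
3. *Separators.* A hyperedge covering nearly all vertices could prevent the recursion from making progress. We show that such hyperedges can be set aside, unless they reveal a balanced separator of the unknown tree.

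Section 2 fixes notation and proves basic lemmas. Section 3 treats propagation, and Section 4 treats separators. Section 5 gives the algorithm and proves Theorem 1.1. Section 6 lists the remaining questions.

## 2. Preliminaries

### 2.1 Posi-modular Systems and Tree Hypergraphs

A function f is *posi-modular* if f(X) + f(Y) ≥ f(X − Y) + f(Y − X) for all X, Y. A function r is *modulotone* if every nonempty X has an element v such that r(Y) ≥ r(X) whenever v ∈ Y ⊆ X.

Let T be a tree on a set U. A *subtree* is a nonempty vertex set that induces a connected subgraph of T. A family ℋ of subtrees is a *tree hypergraph* with *basic tree* T. A *transversal* is a set meeting every hyperedge, and a *packing* is a family of disjoint hyperedges. We write ν(ℋ) for the largest size of a packing.

**Theorem 2.1** [7] If f is posi-modular, r is modulotone and f(∅) ≥ r(∅), then the minimal deficient sets form a tree hypergraph. □

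The transversals of this hypergraph are the feasible sets of Problem (1). So the upper bound in Corollary 1.2 follows from Theorem 1.1.

For a subtree C and a vertex ρ, the *gate* of C toward ρ is the vertex of C nearest to ρ. We use the following standard facts (see [2] for the first two).

- (T1) A nonempty intersection of subtrees is a subtree. Pairwise intersecting subtrees have a common vertex.
- (T2) A minimum transversal of a tree hypergraph ℋ has size ν(ℋ).
- (T3) If two subtrees meet, one of them contains the gate of the other toward ρ.
- (T4) Let C and Z be subtrees and ρ ∈ Z. If C meets Z, its gate toward ρ lies in Z. Every subtree meeting both C and ρ contains this gate. If C and Z are disjoint, so does every subtree meeting both C and Z.

A set X is *dependent* if it contains a hyperedge, that is, if U − X is not a transversal. One check decides this. A minimal dependent set is a hyperedge, and hence a subtree.

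Let ℋ − B consist of the hyperedges avoiding B, and let ℋ[Y] = ℋ − (U − Y). If Z is a subtree and B ∪ Z is a transversal, put

  ℋ(Z, B) = {E ∩ Z | E ∈ ℋ − B}.

This is a tree hypergraph on Z with basic tree T[Z]. A set R ⊆ Z is a transversal of it exactly when R ∪ B is a transversal of ℋ. A check for any of these hypergraphs therefore costs one check for ℋ.

**Lemma 2.2** Let X be dependent, and let U be partitioned into parts. We can find an inclusion-minimal family of parts whose union meets X in a dependent set. This takes O(q log n) checks, where q is the size of the family found. In particular, a hyperedge E ⊆ X can be found with O(|E| log n) checks.

*Proof.* Order the parts. By binary search, find the shortest prefix that suffices together with the parts already kept. Keep its last part, and repeat on the parts before it. Stop when the kept parts suffice. □

Our algorithm is recursive. From now on, n is the size of the original instance, ℋ is the current hypergraph, U is its vertex set, and m = |U|. The tree T is used only in the analysis. "With high probability" means with failure probability at most n^{−γ}, for a constant γ as large as we wish.

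### 2.2 Domain Families

A *domain family* for ℋ is a family 𝒞 of disjoint subtrees, called *domains*, whose union is a transversal. A *selection* is a transversal consisting of one vertex from each domain. By (T2), a maximum packing is a domain family, and its selections are the minimum transversals.

A hyperedge is *private* to a domain C if it meets no other domain. It then meets C. A vertex x ∈ C is *bad* if some hyperedge private to C avoids x, and *good* otherwise. Thus x is good exactly when (⋃𝒞 − C) ∪ {x} is a transversal, which takes one check.

A bad vertex lies in no selection, and it stays bad when other domains shrink. By (T1), the good vertices of C form a subtree or the empty set. We call 𝒞 *stable* if it has no bad vertex.

**Lemma 2.3** If 𝒞 is stable, then for every vertex ρ the gates of the domains toward ρ form a selection.

*Proof.* Suppose that a hyperedge E avoids all these gates. By (T3), every domain met by E contains the gate of E. So E meets exactly one domain C. By stability E contains C, and hence its gate, a contradiction. □

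The next lemma allows us to choose the part of a selection that lies in a given subtree first.

**Lemma 2.4** Let 𝒞 be stable, let Z be a subtree, and let B be the union of the domains that avoid Z.

(i) The nonempty sets C ∩ Z (C ∈ 𝒞) form a domain family for ℋ(Z, B), and this family has a selection.

(ii) For every such selection R, the domains avoiding Z form a domain family for ℋ − R, and this family has a selection.

*Proof.* Take ρ ∈ Z, and let S be the set of gates toward ρ. It is a transversal by Lemma 2.3, and S ⊆ Z ∪ B by (T4). Hence S ∩ Z is a selection as in (i).

For (ii), let E avoid R. If E avoids Z, it meets S − Z. Suppose that E meets Z. Since R ∪ B is a transversal, E meets a domain avoiding Z, and by (T4) it contains the gate of that domain. So S − Z is a selection for ℋ − R. □

## 3. Propagation

### 3.1 Removing Bad Vertices

Removing a bad vertex can make other vertices bad, and we are not told which ones. Testing every vertex after every removal could take a quadratic number of checks. The following theorem avoids this. It also handles families without a selection, by *freezing* a domain when it cannot be shrunk consistently.

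**Theorem 3.1** Let W₁, …, W_k be a domain family for ℋ. With O(m log³ n) checks we can find, with high probability,

- a domain family C₁, …, C_k with C_i ⊆ W_i,
- a set of *frozen* indices, and
- for each i, at most |W_i| + 1 dependent sets, called the *records* of W_i,

with the following properties.

(a) If i is not frozen, then C_i has no bad vertex.

(b) Every vertex of W_i − C_i is avoided by a hyperedge private to C_i. Every hyperedge contained in a record of W_i meets W_i.

(c) Let I be a set of indices, and let Y ⊆ U be such that X ∩ Y is dependent for every record X of every W_i with i ∈ I. Suppose that a transversal R of ℋ[Y] consists of one vertex from each W_i, i ∈ I. Then R ⊆ ⋃_{i∈I} C_i, and no index in I is frozen.

We first describe the algorithm. It starts with C_i = W_i and changes domains only by the following operation, in which σ is the current or an earlier state of the family.

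**Commit(i, σ).** Let A be the set of vertices of C_i that were bad in σ. If A = ∅, do nothing. Otherwise:

- For each x ∈ A, record the complement of the set consisting of x and the other domains of σ.
- If ⋃_j C_j − A is a transversal, replace C_i by C_i − A.
- If not, record the complement of ⋃_j C_j − A and freeze i. A frozen domain never changes again.

If A = C_i, the test fails, because some hyperedge is private to C_i. Otherwise C_i − A is a subtree by (T1). So the C_i always form a domain family.

To detect bad vertices we keep, for each j ≥ 0, a table of 2^j *slots*. A slot is a list of vertices in order of arrival. Every unfrozen domain has a *level* j, initially 0. Each of its vertices is either *flagged* as bad or stored in one slot of table j. Vertices of frozen domains are taken out of the tables. Fix L = Θ(log n).

**Placing a vertex x.** Append x to a uniformly random slot of its table. If that slot already holds a vertex of the same domain, *evict* x. An evicted vertex is taken out of its slot and placed again.

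When some vertex is evicted for the L-th time at one level, its domain is *promoted* instead. We test all its vertices one by one and commit with respect to the current state. Unless the domain is now frozen, we raise its level by one and move its remaining vertices to the new table by placing them.

**Cleaning a slot (x₁, …, x_q).** Let B_h be the union of all domains, with the domains of x₁, …, x_h replaced by these single vertices. Then B₀ is a transversal. While B_q is not a transversal, do the following.

- Find by binary search the least h for which B_h is not a transversal.
- Test x_h. If it is bad, flag it and take it out of the slot. If it is good, evict it.

**Algorithm 1** PROPAGATE

**Require:** A domain family W₁, …, W_k.
**Ensure:** The output described in Theorem 3.1.

1. Set C_i := W_i for all i, and place all their vertices. (This is step 0.)
2. For steps t = 1, …, 34m, do lines 3 and 4.
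3. For every table j, clean slot t mod 2^j.
4. For every unfrozen C_i whose level j satisfies 2^j | t, perform Commit(i, σ), where σ is the state at the end of step t − 2^j. To find the set A, test only the flagged vertices of C_i.

The proof of Theorem 3.1 rests on two lemmas.

**Lemma 3.2** Line 4 finds A correctly. If a vertex becomes bad in step t while its domain is at level j, then by the end of step t + 2^{j+1} the vertex has been removed or its domain has been frozen.

*Proof.* After a slot is cleaned, B_q is a transversal, so every vertex left in the slot is good. Consider a vertex that is bad at the start of a period of 2^j steps. If its domain is promoted during the period, the vertex is removed or the domain is frozen. Otherwise the vertex does not change slots, and so it is flagged by the end of the period. This proves the first claim. The second follows because a whole period, followed by its commit, fits between steps t and t + 2^{j+1}. □

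For vertices p, q ∉ W_i, possibly equal, let Ω(i, p, q) be the union of

- the component of T − {p, q} that contains W_i, and
- the sets W_j that contain p or q.

**Lemma 3.3** With high probability the following holds for all i, p and q. As long as both p and q lie in domains, the level j of C_i satisfies 2^j < 4|Ω(i, p, q)|. Moreover, every level satisfies 2^j < 4m.

*Proof.* Write Ω = Ω(i, p, q). Suppose that x_h ∈ C_i is evicted during a cleaning while p and q lie in domains. Some hyperedge E avoids B_h but meets B_{h−1}. It meets C_i and avoids the good vertex x_h, so it meets another domain.

Follow a path in E from C_i to the first vertex of another domain C_{i′}. The path cannot pass beyond p or q, so W_{i′} ⊆ Ω. Since E avoids B_h, the domain C_{i′} is that of one of x₁, …, x_{h−1}. Thus the slot already held a vertex of Ω when x_h was placed. The same is true for an eviction at the time of placement.

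If 2^j ≥ 2|Ω|, a placement in table j lands in such a slot with probability at most 1/2, whatever the history. So the first L placements of a given vertex in that table all do so with probability at most 2^{−L}. A union bound over the vertex, p, q and j proves the first claim. Taking Ω = U proves the second. □

*Proof of Theorem 3.1.* We abort if some level reaches 2^j ≥ 4m. So there are O(log n) tables, O(m log n) cleanings and O(m log² n) evictions. Each eviction or flagging costs O(log n) checks. Promotions cost O(m log n) checks in total. A flagged vertex is tested in line 4 at most twice. The total is O(m log³ n).

Property (b) follows from the definition of Commit, since a private hyperedge stays private.

For (c), we show by induction that R stays inside the current domains. Consider Commit(i, σ) with i ∈ I. If some x ∈ A belonged to R, then R would avoid the record X made for x. This is impossible, since X ∩ Y is dependent. So R avoids A. If i were frozen by this commit, R would likewise avoid the last record made, which is again impossible.

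It remains to prove (a). Let x₀ be a vertex that becomes bad in an unfrozen domain C_{i₀}. Unless x₀ is bad from the start, this happens when another domain C_{i₁} shrinks. At that moment some hyperedge E₀ avoiding x₀ becomes private to C_{i₀}.

The hyperedge E₀ meets C_{i₀} and the old C_{i₁}. By (T4), it contains the gate x₁ of the old C_{i₁} toward x₀. Since E₀ avoids the new C_{i₁}, this commit removes x₁. Hence x₁ became bad earlier.

Repeating the argument gives vertices x₀, x₁, …, x_s, indices i₀, …, i_s and hyperedges E₀, …, E_{s−1}. The vertex x_s is bad from the start, and each x_h with h < s becomes bad at the commit that removes x_{h+1}.

We claim that x_h separates x_{h−1} from x_{h+1} in T for 0 < h < s. Let C be the domain of x_h just before its removal, so that x_h is the gate of C toward x_{h−1}. The hyperedge E_h is still private to C at that time, so it contains a vertex y ∈ C. It also contains x_{h+1} and avoids x_h. Thus x_{h+1} and y lie in the same component of T − x_h, while x_h separates y from x_{h−1}. This proves the claim.

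It follows that x₀, …, x_s lie in this order on a path of T. Consecutive indices i_h differ and the W_i are disjoint subtrees, so all the indices i_h are distinct.

Put Ω_h = Ω(i_h, x_{h−1}, x_{h+1}) for 0 < h < s, and Ω₀ = Ω(i₀, x₁, x₁) if s > 0. Each vertex of T lies in at most two of the components used in these sets, and each W_{i_h} is added to at most two of them. Therefore

  Σ_{h<s} |Ω_h| ≤ 4m.

Until x_h becomes bad, its neighbors in the sequence both lie in domains. By Lemma 3.3, its level j_h at that time satisfies 2^{j_h} < 4|Ω_h| for h < s. Also j_s = 0. Applying Lemma 3.2 to x_s, …, x₀ in turn, we find that x₀ is removed, or its domain is frozen, by step

  Σ_{h≤s} 2^{j_h+1} ≤ 2 + 8 Σ_{h<s} |Ω_h| ≤ 34m.

This proves (a). □

By (c) with Y = U, if the input family has a selection, then the output family is stable and has the same selections.

In particular, suppose that W₁, …, W_k is a maximum packing. By Lemma 2.3, every vertex of ⋃C_i lies in a selection. Hence ⋃C_i is the union of all minimum transversals. We denote this set by D(ℋ).

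### 3.2 Extending a Maximum Packing

**Lemma 3.4** Suppose that we are given a maximum packing of ℋ, the output of PROPAGATE for it, and a subtree Y disjoint from D(ℋ). Then a maximum packing avoiding Y can be found with O(m log n) checks.

*Proof.* We first show that every subtree Y′ disjoint from C_i is avoided by a hyperedge private to C_i. Let y be the first vertex outside C_i on the path from C_i to Y′. Some private hyperedge avoids y: this is W_i if y ∉ W_i, and is given by Theorem 3.1(b) otherwise. That hyperedge meets C_i, so it cannot reach Y′.

Now repeat the following while some W_i that has not been replaced meets Y. Find by Lemma 2.2 a hyperedge W_i′ that is private to C_i and avoids Y. Replace W_i by W_i′, and enlarge Y to Y ∪ W_i ∪ W_i′.

The set Y remains a subtree, because W_i meets Y and W_i′ meets C_i ⊆ W_i. It also remains disjoint from C_j for every unreplaced W_j. At the end the k hyperedges are pairwise disjoint and avoid the original Y. The new ones have total size at most m, which gives the bound. □

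**Lemma 3.5** Let Z be a subtree and D = D(ℋ − Z). Then

  ν(ℋ) = ν(ℋ − Z) + ν(ℋ(Z, D)).

Given a maximum packing of ℋ − Z, we can find one of ℋ, with high probability, using O(m log³ n) checks and one maximum packing computation in ℋ(Z, D).

*Proof.* Apply PROPAGATE to the given packing. The gates of the resulting domains toward a vertex of Z meet every hyperedge avoiding Z, by Lemma 2.3. They also meet every hyperedge that meets both Z and D, by (T4). A minimum transversal of ℋ(Z, D) meets all other hyperedges. With (T2), this proves "≤".

Conversely, let F₁, …, F_q be a maximum packing of ℋ(Z, D). For each j, find a hyperedge E_j ⊆ F_j ∪ (U − Z − D). Each E_j meets Z, since D is a transversal of ℋ − Z. If two of them met, they would meet inside Z by (T1), which is impossible. So they are disjoint, and finding them takes O(m log n) checks.

The set Y = Z ∪ E₁ ∪ … ∪ E_q is a subtree disjoint from D. Lemma 3.4 gives a maximum packing of ℋ − Z avoiding Y. Adding E₁, …, E_q to it proves "≥". □

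## 4. Separators and Merging

Lemmas 2.4 and 3.5 allow recursion on a subtree. To make progress, that subtree must omit a constant fraction of U. This section provides the means to ensure it. We assume m > 4.

A *separator* is a subtree Z such that Z and every component of T − Z have at most 3m/4 vertices. Let c be a centroid of T, so that every component of T − c has at most m/2 vertices. A subtree Z is a separator in each of the following cases:

- m/4 ≤ |Z| ≤ 3m/4;
- c ∈ Z and |Z| ≤ 3m/4.

For a dependent set X, let core(X) be the intersection of all hyperedges contained in X. It is a subtree or empty. A vertex x belongs to it exactly when X − {x} is not dependent.

Each algorithm in Section 5 starts in *mode 1*. If it finds a separator Z, it abandons its work and starts again in *mode 2* with this Z. Each mode uses an auxiliary hypergraph 𝒢.

- **Mode 1.** Put Z = ∅. Call X *𝒢-dependent* if X is dependent in ℋ and |core(X)| ≤ m/2. This property passes to supersets. Let 𝒢 be the family of minimal 𝒢-dependent sets.
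- **Mode 2.** Let 𝒢 = ℋ − Z.

**Lemma 4.1** In both modes, 𝒢 is a tree hypergraph with basic tree T, and every hyperedge of 𝒢 contains a hyperedge of ℋ. In mode 1 we also have:

(i) Every hyperedge of ℋ avoiding c is 𝒢-dependent.

(ii) If E ∈ 𝒢 and |E| > m/2, then core(E) is a separator.

*Proof.* Only mode 1 needs an argument. A hyperedge of ℋ avoiding c has at most m/2 vertices, which gives (i).

Let E ∈ 𝒢. If E contains a hyperedge of ℋ with at most m/2 vertices, then E equals that hyperedge by minimality. Otherwise all hyperedges of ℋ inside E contain c. Their union has the same core as E, so it equals E, and E is a subtree. In this case core(E) contains c and has at most m/2 vertices, which gives (ii). □

**Checks for 𝒢.** In mode 2, a check for 𝒢 is one check for ℋ.

In mode 1, we first check whether X is dependent in ℋ. If so, we test O(log n) random vertices and estimate |core(X)|/m within 1/8, with high probability. An estimate below 3/8 or above 5/8 decides the check. Any other estimate shows that m/4 ≤ |core(X)| ≤ 3m/4. We then compute this separator with m checks and switch to mode 2.

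Thus a check for 𝒢 costs O(log n) checks for ℋ, apart from the one switch.

**Merging.** The algorithms keep a partition of U into subtrees, called *parts*. For a 𝒢-dependent set X, the operation **Merge(X)** applies Lemma 2.2 to 𝒢 and unites the parts found into one part P. The set X ∩ P contains a hyperedge of 𝒢. By minimality, every such hyperedge meets all the united parts. Hence P is a subtree. A sequence of s merges costs O((s + m) log n) checks for 𝒢.

In mode 1, all parts initially have fewer than m/4 vertices. If a merge produces a part P with |P| ≥ m/4, we find a hyperedge E ⊆ X ∩ P of 𝒢 and obtain a separator as follows.

- If |E| > m/2, we take core(E), by Lemma 4.1(ii).
- Otherwise we add the united parts to E one at a time, until the set has at least m/4 vertices. It is a subtree with at most m/2 vertices.

We then switch to mode 2.

In mode 2, the vertices of Z start as singleton parts and are never merged. Every other part lies in a component of T − Z. Consequently, **in both modes every part has at most 3m/4 vertices.**

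The last two lemmas of this section transfer results from 𝒢 back to ℋ.

**Lemma 4.2** Let 𝒞 be a domain family for ℋ − B whose domains avoid Z. If 𝒞 is stable for 𝒢 − B, then it has a selection for ℋ − B.

*Proof.* Let ρ = c in mode 1, and let ρ ∈ Z in mode 2. By Lemma 2.3, the gates toward ρ meet every hyperedge of ℋ − B that is 𝒢-dependent. Any other hyperedge of ℋ − B contains c in mode 1, and meets Z in mode 2. It meets some domain, and so by (T4) it contains the gate of that domain. □

**Lemma 4.3** In mode 1, a maximum packing of 𝒢 − B can be turned into one of ℋ − B, with high probability, using O(m log³ n) checks for 𝒢 and ℋ.

*Proof.* Let k = ν(𝒢 − B), and compute D = D(𝒢 − B). By Lemma 4.1, k ≤ ν(ℋ − B) ≤ k + 1.

If D is a transversal of ℋ − B, then Lemma 4.2 gives ν(ℋ − B) = k. Otherwise, find a hyperedge E of ℋ − B avoiding D. Lemma 3.4 gives k disjoint hyperedges of 𝒢 − B avoiding E, and we add E to them.

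In either case, we finish by shrinking each member to a hyperedge of ℋ. □

## 5. Algorithm for Problem (1)

We first compute a maximum packing and then find a selection for it. Fix

  β = max{8, 2^{√(log n · log log n)}}.

A part is *small* if it has at most m/β vertices, and *large* otherwise. There are at most β large parts. Both algorithms below recurse repeatedly on small parts, but only once on each large part. Instances with m ≤ 4 are solved by checking all subsets. Until the end of Subsection 5.3, we assume that all high-probability events occur.

Parts can be *marked*, and the part produced by a merge is always marked.

### 5.1 Finding a Maximum Packing

We maintain a packing 𝒲 and write M for the union of the marked parts. Between rounds the following invariant holds:

  (P) 𝒲 is a maximum packing of 𝒢 − M, and each member of 𝒲 lies in one part.

Some sets will own records. These are 𝒢-dependent sets, and every hyperedge of 𝒢 in a record meets its owner. When PROPAGATE is run on 𝒢 − M, we delete M from the records it returns, so that this holds by Theorem 3.1(b).

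To *close* the marked parts means the following. As long as a marked part contains the owner of an unused record X, we perform Merge(X). Afterwards, X ∩ Y is 𝒢-dependent whenever the owner of X lies in a marked part Y.

**Algorithm 2** PACK

**Require:** A tree hypergraph ℋ on U.
**Ensure:** A maximum packing of ℋ.

1. Make every vertex a part, mark those outside Z, and set 𝒲 := ∅.
2. While there is a small marked part, do a round consisting of lines 3–6.
3. Run PROPAGATE on 𝒲 for 𝒢 − M, obtaining D = D(𝒢 − M) and records. For each small marked part K, recursively find a maximum packing of 𝒢(K, D ∪ (M − K)). For each member F of that packing, give K the record F ∪ (U − M − D). Then close the marked parts.
4. *Release* every small marked part Y that contains exactly one of the parts marked at the start of the round: unmark Y, and replace the members of 𝒲 in Y by a recursively computed maximum packing of 𝒢[Y]. Discard all records, and discard the members of 𝒲 in marked parts.
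5. While X = U − M − ⋃𝒲 is 𝒢-dependent, perform Merge(X) and discard the members of 𝒲 in the resulting part.
6. Run PROPAGATE on 𝒲 for 𝒢 − M. Mark the parts that contain a frozen domain, and close the marked parts. Discard all records, and discard the members of 𝒲 in marked parts.
7. In mode 1, turn 𝒲 into a maximum packing of ℋ − M by Lemma 4.3.
8. Now 𝒲 is a maximum packing of ℋ − (M ∪ Z). Restore the marked parts, and in mode 2 also Z, one at a time. Extend 𝒲 each time by Lemma 3.5, with a recursive call on the restored set.

The next lemma says that the packing can fail to be maximum only through the interaction of at least two released parts.

**Lemma 5.1** Suppose that (P) holds at the start of a round. After line 4, let S be a union of unmarked parts, at most one of which was released in this round. Then the members of 𝒲 in S form a maximum packing of 𝒢[S].

*Proof.* Let M₀ and 𝒲₀ denote M and 𝒲 at the start of the round. We use a simple observation. If each member of a maximum packing lies either inside or outside a set, then the members inside form a maximum packing of the hyperedges inside that set. Applied to 𝒲₀, this settles the case where S contains no released part.

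Now let Y ⊆ S be released, and let K be the originally marked part in Y. Let q be the size of the packing found for K in line 3, and let k_Y be the number of members of 𝒲₀ in Y.

By the observation, these k_Y members form a maximum packing of 𝒢[Y − K]. Their records avoid K and meet Y in dependent sets. Theorem 3.1(c) therefore gives D(𝒢[Y − K]) ⊆ D.

The records of K show that Y contains q hyperedges that avoid D and have disjoint intersections with K. Lemma 3.5, applied to 𝒢[Y] and K, now gives

  ν(𝒢[Y]) ≥ k_Y + q.

The same lemma, applied to 𝒢 − (M₀ − K) and K, gives

  ν(𝒢 − (M₀ − K)) = |𝒲₀| + q.

So making only the replacement in Y turns 𝒲₀ into a maximum packing of 𝒢 − (M₀ − K). The set S avoids M₀ − K, and the observation completes the proof. □

**Lemma 5.2** Each round preserves (P) and at least halves the number of small marked parts. Hence PACK returns a maximum packing after O(log n) rounds.

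*Proof.* After line 5, 𝒲 is a domain family for 𝒢 − M, so line 6 is valid. At the end of line 6, all frozen domains lie in marked parts. By Theorem 3.1(a), the domains in unmarked parts form a stable family for 𝒢 − M, with the new M. Lemma 2.3 gives a transversal of size |𝒲|, so (P) holds.

A small part that stays marked in line 4 contains at least two of the originally marked parts. Such parts are not changed by lines 5 and 6.

Consider a marked part S produced by line 5 or line 6. The members of 𝒲 that lay in S after line 4 do not form a maximum packing of 𝒢[S]. For line 5, this is because S contains a further hyperedge disjoint from them. For line 6, it follows from Theorem 3.1(c) and (T2), because S contains a frozen domain. By Lemma 5.1, S contains at least two released parts.

Thus every small marked part at the end of the round contains at least two small marked parts from its start. The correctness of lines 7 and 8 follows from Lemmas 4.3 and 3.5. □

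### 5.2 Finding a Selection

We maintain a set R of vertices chosen permanently and a family 𝒞 of remaining domains. Between rounds the invariant is:

  (S) 𝒞 is a domain family for ℋ − R that has a selection. Each domain avoids Z and lies in one part.

To *settle* a subtree Y means the following. We make 𝒞 stable by PROPAGATE. We then recursively find a selection in Y as in Lemma 2.4(i), add it to R, and delete the domains that meet Y. By Lemma 2.4(ii), the remaining family still has a selection.

A part is *active* if it contains a domain. During a round, an unmarked part may receive *tentative* vertices, one in each of its domains. These are withdrawn if the part is merged.

Let B always denote the union of R, the tentative vertices, and the domains that have no tentative vertex. For a vertex x of such a domain C, put

  X(x) = U − ((B − C) ∪ {x}).

**Algorithm 3** SELECT

**Require:** A domain family 𝒞 for ℋ that has a selection.
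**Ensure:** A selection R.

1. Set R := ∅ and make 𝒞 stable. In mode 1, while some domain has at least m/4 vertices, settle {x} for one of its vertices x and make 𝒞 stable again. In mode 2, settle Z. Take as parts the domains and the remaining single vertices.
2. While there is a small active part, do a round consisting of lines 3–6.
3. Make 𝒞 stable for ℋ − R. Mark the large parts and unmark the others.
4. Scan the unmarked active parts P, skipping those merged in the meantime. If X(x) is 𝒢-dependent for some vertex x of a domain in P, perform Merge(X(x)). Otherwise, let B_P be B without the domains in P. Recursively find a selection of these domains for ℋ(P, B_P), and make its vertices tentative.
5. Examine once each vertex x of a domain in a marked part, including domains that enter marked parts during this line. While X(x) is 𝒢-dependent, perform Merge(X(x)).
6. Add the tentative vertices to R and delete their domains.
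7. Settle the remaining active parts one at a time, and return R.

**Lemma 5.3** Each round preserves (S) and at least halves the number of small active parts. Hence SELECT returns a selection after O(log n) rounds.

*Proof.* Line 1 establishes (S) by Lemma 2.4.

The set B is a transversal of ℋ after line 3, and it remains one throughout the round. Indeed, a merge only enlarges B. When line 4 recurses on P, the domains in P are stable for 𝒢 − B_P. By Lemma 4.2 they have a selection for ℋ − B_P. So the recursive call is valid, and its result keeps B a transversal.

Consider a call Merge(X(x)), where x lies in the domain C. The resulting part contains a hyperedge E of ℋ with E ⊆ X(x). This hyperedge avoids R and x, and it meets C because B is a transversal. Since 𝒞 is stable for ℋ − R, the hyperedge E meets a second domain.

That second domain is not contained in B, so it lies in a part with tentative vertices. This part differs from the part of C. Hence every merge unites at least two active parts. A small part that is still active after line 6 was produced by a merge in this round, so the number of small active parts at least halves.

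During line 5 the set B only grows. Hence a set X(x) that is not 𝒢-dependent stays so. After line 6, the remaining domains therefore form a domain family for ℋ − R that is stable for 𝒢 − R. Lemma 4.2 gives (S).

Line 7 is correct by Lemma 2.4. □

### 5.3 The Number of Checks

*Proof of Theorem 1.1.* We run PACK, and then run SELECT on the packing found. By (T2) and Lemmas 5.2 and 5.3, this yields a packing and a transversal of the same size.

Let t(m) be the least number such that every call of either algorithm on m′ ≤ m vertices makes at most m′·t(m) checks. Put t(m) = 0 for m < 1. A call on m > 4 vertices runs each mode at most once. Its cost has three sources.

*Recursive calls within rounds.* There are O(log n) rounds. In each, the calls are on sets of at most m/β vertices, of total size at most 2m. Each check made by such a call costs O(log n) checks for ℋ. The total is O(m log² n)·t(m/β).

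*Recursive calls on large parts and on Z.* These calls use ℋ directly, so each of their checks costs exactly one check for ℋ. No switch of mode can occur during or after them. Their vertex sets are pairwise disjoint and have at most 3m/4 vertices each. The total is at most m·t(3m/4).

*All other work.* A round uses at most two runs of PROPAGATE, O(m) merges and O(m) further checks. This is O(m log³ n) checks for 𝒢 or ℋ. Outside the rounds there are O(β) runs of PROPAGATE and of the procedures in Lemmas 3.5 and 4.3, and at most four recursive calls on single vertices. The total is O(βm log⁵ n) checks for ℋ.

Hence, for some a = O(log⁵ n),

  t(m) ≤ t(3m/4) + a·(t(m/β) + β).

Expanding the first term O(log β) times gives

  t(m) ≤ b·(t(m/β) + β), where b = O(log⁶ n).

It follows that

  t(n) ≤ 2β · b^{1 + log n / log β} = 2^{O(√(log n · log log n))}.

The recursion has depth O(log n). Forming a check takes O(n) time at each level, and the remaining bookkeeping takes O(n log n) time per check counted above. So the time outside the oracle is n^{2+o(1)}.

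Finally, we remove the assumption that all high-probability events occur. Until the first failure, the algorithm makes only polynomially many core estimates and runs of PROPAGATE. With γ large enough, no failure occurs with probability at least 1/2.

We stop any run that exceeds the bounds above. With at most n + 1 checks, we verify that the output consists of a transversal R and |R| disjoint dependent sets. This proves that R is minimum. We then shrink the dependent sets to hyperedges by Lemma 2.2. If a run is stopped or fails the verification, we start again. The expected number of runs is at most two. □

## 6. Concluding Remarks

We have shown that a minimum transversal of a tree hypergraph can be found with n^{1+o(1)} checks in expectation, without any information about a basic tree. For Problem (1), this matches the greedy algorithm for π-monotone requirements up to a subpolynomial factor, and it holds for all modulotone requirements. The result bounds the number of checks and makes no claim about the cost of a single check.

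Three questions remain. The first is whether the factor 2^{O(√(log n · log log n))} can be made polylogarithmic. It arises because small parts are solved again after being merged. The second is whether randomization can be avoided. We use it only to place vertices in slots and to estimate the sizes of cores. The third is whether a similar bound holds for the fractional version of Problem (1) studied in [5].

## References

[1] M. Bárász, J. Becker, and A. Frank, An algorithm for source location in directed graphs, Operations Research Letters 33 (2005), 221–230.

[2] C. Berge, Hypergraphs: Combinatorics of Finite Sets, North-Holland, 1989.

[3] E. C. Freuder, A sufficient condition for backtrack-free search, Journal of the ACM 29 (1982), 24–32.

[4] J. van den Heuvel and M. Johnson, Transversals of subtree hypergraphs and the source location problem in digraphs, Networks 51 (2008), 113–119.

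[5] T. Ishii and K. Makino, Posi-modular systems with modulotone requirements under permutation constraints, IPSJ SIG Technical Report 2009-AL-127, No. 5, 2009.

[6] A. K. Mackworth, Consistency in networks of relations, Artificial Intelligence 8 (1977), 99–118.

[7] M. Sakashita, K. Makino, H. Nagamochi, and S. Fujishige, Minimum transversals in posi-modular systems, SIAM Journal on Discrete Mathematics 23 (2009), 858–871.

[8] H. Tamura, H. Sugawara, M. Sengoku, and S. Shinoda, Plural cover problem on undirected flow networks, IEICE Transactions J81-A (1998), 863–869 (in Japanese).

[9] Y. Zhang and R. H. C. Yap, Consistency and set intersection, Proceedings of the 18th International Joint Conference on Artificial Intelligence, 2003.
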